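\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{rem}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wh}{\widehat}

\title{American Puts with Last Exit Times:\\ The Free Boundary for Every Default Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the finite-maturity American put problem in which the contract is cancelled at the last exit time of the stock from $[L,\infty)$. The model is Black--Scholes without dividends, and the interest rate $r$, volatility $\sigma$, strike $K$, level $L$ and maturity $T$ are arbitrary positive numbers. Wu and Li treated $L<K$ and $r<\sigma^2/2$, under an additional implicit condition whenever the boundary can differ from that of the standard put. We remove all three restrictions. The optimal boundary is always continuous and non-decreasing, and it is the only continuous $(0,K]$-valued solution of an integral equation that contains no derivative of the value function. For $L<K$, an explicit formula in terms of the standard put boundary gives both the time interval spent at $L$ and the exact amount by which smooth fit fails. For $L\geq K$ we find the first-order behaviour of the boundary near maturity: its distance from $K$ is of order $\sqrt{T-t}$ if $L=K$, and of order $T-t$ if $L>K$. The main step is to show that the value function divided by the Az\'ema supermartingale is monotone in both variables.

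\medskip
\noindent\textbf{Classifications:} 60G40, 91G20, 35R35
\end{abstract}

\section{Introduction}
The holder of an option that is cancelled at a last exit time cannot always tell whether the option is still alive. Projecting onto the available information produces an ordinary optimal stopping problem, but its reward depends on time and has a kink. Wu and Li \cite{WL} analysed this problem for the finite-maturity put on part of the parameter space. The present paper extends their main theorem to all positive parameters and sharpens its conclusions.

\medskip
\noindent\textbf{The problem.}
Fix $r,\sigma,K,L,T>0$. Let $W$ be a Brownian motion with its augmented filtration, and let
\[
dX_t=rX_t\,dt+\sigma X_t\,dW_t,\qquad X_0=x>0 .
\]
With $\theta=\sup\{t\in[0,T]:X_t\geq L\}$ and $\sup\emptyset=0$, the value of the contract is
\begin{equation}\label{original}
\sup_{0\leq\tau\leq T}\E\big[e^{-r\tau}(K-X_\tau)^+I\{\tau<\theta\}\big],
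\end{equation}
where $\tau$ ranges over stopping times.

\medskip
\noindent\textbf{Reformulation.}
Let $Z(t,x)$ be the probability that $X$, started from $x$ at time $t$, visits $[L,\infty)$ during $[t,T]$. For $t<T$, $Z(t,X_t)$ is the Az\'ema supermartingale of $\theta$. As in \cite{WL}, conditioning at time $\tau$ turns \eqref{original} into a Markovian problem with gain function
\[
G(t,x)=g(x)Z(t,x),\qquad g(x)=(K-x)^+ .
\]
We write $V$ for its value function and $b$ for its stopping boundary. The corresponding objects for the standard put are $V^A$ and $B$. If $L<K$, then $t_*$ denotes the first time at which $B\geq L$.

\medskip
\noindent\textbf{Analytical contributions.}
Theorem 2.46 of \cite{WL} assumes $L<K$ and $r<\sigma^2/2$. In its principal case $B(0)\leq L$ it also needs \cite[Assumption 2.27]{WL}, a sign condition on an implicitly defined region, which makes $V-G$ monotone in time. That condition can fail (Remark \ref{fails}), and \cite[Remark 2.26]{WL} points out that the method does not reach $L\geq K$. Our analysis rests on two observations.
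\begin{enumerate}
\item The ratio $V/Z$, which is the value conditional on survival, is non-increasing in $x$ and in $t$ for all parameters.
\item For $L<K$, the kink of $V$ at $L$ is determined by a capped American put, so it can be computed before $b$ is known.
\end{enumerate}

\medskip
\noindent\textbf{Main results.}
\begin{enumerate}
\item Monotonicity and continuity. For all $r,\sigma,K,L,T>0$, the stopping set before maturity is $\{x\leq b(t)\}$. The function $b$ is continuous, and it is strictly increasing apart from at most one interval on which it equals $L$ (Theorem \ref{main}).
\item The interval at $L$. For $L<K$ we define a strictly increasing function $\kappa$, explicitly in terms of $B$, such that $b(t)<L$ if and only if $\kappa(t)<0$ (Proposition \ref{plateau}). The interval at $L$ has positive length whenever $B(0)<L<K$. The boundary equals $L\vee B$ for every maturity if and only if $L\leq K\max\{1/2,\,2r/(2r+\sigma^2)\}$ (Corollary \ref{critical}). If $b$ reaches $L$ from below, it does so with a positive slope, which we compute (Proposition \ref{corner}).
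\item Loss of smooth fit. For $L<K$ we prove $V_x(t,L-)-V_x(t,L+)=\kappa^+(t)$. This identity replaces the two-sided bound of \cite[Proposition 2.40]{WL}. For $L\geq K$, smooth fit holds at all $t<T$.
\item Integral equation. The equation in \cite{WL} contains $V_x(t,L+)$, which is obtained there by finite differences. Uniqueness is shown there among continuous increasing functions that agree with $B$ after $t_*$. Our equation has an explicit local time term, and its solution is unique among all continuous functions with values in $(0,K]$ (Theorem \ref{main}).
\item Behaviour at maturity. As $t\uparrow T$, $K-b(t)\sim a_0\sigma K\sqrt{T-t}$ with $a_0\approx0.47$ if $L=K$, and $K-b(t)\sim\sigma^2K(T-t)/(2\log(L/K))$ if $L>K$ (Proposition \ref{maturity}).
\end{enumerate}

\medskip
\noindent\textbf{Related work.}
The closest work is \cite{WL}. The reduction to $G$ and the identity $b=B$ after $t_*$ come from there. Perpetual options cancelled at last passage times are solved in \cite{GLW,PSt}. Milazzo \cite{Mil} obtains monotone boundaries from drifts that are monotone in time. The same mechanism drives Proposition \ref{montime}, but his theorems do not apply directly, because division by $Z$ creates a discontinuous drift and killing at $L$. We handle this with a two-particle determinant in the manner of Karlin and McGregor \cite{KM}. The exercise rule for capped options is due to Broadie and Detemple \cite{BD}; see \cite{DK} for local time terms at caps. We also adapt the continuity argument of De Angelis \cite{DA15}, Jacka's use of Tanaka's formula for Snell envelopes \cite{Jac}, and Peskir's uniqueness argument \cite{Pes2}.

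\medskip
\noindent\textbf{Organisation.}
Sections \ref{sZ} and \ref{sF} contain preliminaries on $Z$ and $V$. Section \ref{sC} proves the monotonicity of $V/Z$ and then treats $L<K$ and $L\geq K$ in turn. The main theorem is stated and proved in Section \ref{sR}. The asymptotic results are proved in the appendix.

\section{The Optimal Stopping Problem}
Given a starting point $(t,x)$, we put
\[
s=T-t,\qquad \mu=\frac r\sigma-\frac\sigma2,\qquad X_u=xe^{\sigma(\mu u+W_u)},\qquad \wh F_u=e^{-ru}F(t+u,X_u)
\]
for $0\leq u\leq s$ and any function $F$. The \emph{compensator} of $F$, if it exists, is the unique continuous adapted process $A$ of integrable variation, with $A_0=0$, for which $\wh F+A$ is a martingale on $[0,s]$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and
\[
\cL=\partial_t+rx\partial_x+\tfrac12\sigma^2x^2\partial_{xx}-r,\qquad
p_u(x,y)=\frac1{\sigma y\sqrt u}\,\varphi\Big(\frac{\sigma^{-1}\log(y/x)-\mu u}{\sqrt u}\Big).
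\]
The local time $l^L$ of $X$ at $L$ satisfies $d\,\E[l^L_u]=\sigma^2L^2p_u(x,L)\,du$. The letter $C$ denotes positive constants that depend only on the parameters.

Two standard tools will be used. First, if $F$ is continuous and is $C^{1,2}$ on each of the closed sides $x\leq L$ and $x\geq L$, then by the change-of-variable formula \cite{Pes1},
\begin{equation}\label{cov}
d\wh F_u=\wh{(\cL F)}_u\,du+\tfrac12e^{-ru}\big(F_x(t+u,L+)-F_x(t+u,L-)\big)dl^L_u+\sigma X_u\wh{(F_x)}_u\,dW_u .
\end{equation}
Second, a solution of $\cL F=0$ on one side of a segment $(t_1,t_2)\times\{x_0\}$, which continuously takes smooth boundary values there, is smooth up to that segment \cite[Chapter 3]{Fri}. Our functions depend on $(t,T)$ only through $T-t$, so $t=0$ may be treated as an interior time.

\subsection{The Az\'ema Supermartingale}\label{sZ}
We have $Z=1$ for $x\geq L$. For $x<L$ and $a=\sigma^{-1}\log(L/x)$, the first passage law of Brownian motion with drift gives, whatever the sign of $\mu$,
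\begin{equation}\label{Z}
Z(t,x)=\int_0^sn(a,u)\,du=\Phi\Big(\frac{\mu s-a}{\sqrt s}\Big)+e^{2\mu a}\Phi\Big(\frac{-\mu s-a}{\sqrt s}\Big),
\end{equation}
where $n(a,u)=au^{-3/2}\varphi((a-\mu u)/\sqrt u)$. Thus $Z$ is non-increasing in $t$, non-decreasing in $x$, positive for $t<T$, and continuous except at $(T,L)$. For $t<T$ it is smooth on each closed side of $L$ and satisfies $(\cL+r)Z=0$ there. Since $X_s\neq L$ almost surely for $s>0$, formula \eqref{cov} shows that $Z(t+u,X_u)$ is a bounded continuous supermartingale on $[0,s]$, and a martingale until $X$ hits $L$.

\begin{Lemma}\label{lemZ}
Let $t<T$ and $\psi=Z_x/Z$.

(i) For $x<L$ we have $0\leq xZ_x(t,x)\leq C/\sqrt s$ and $\psi_t(t,x)>0$.

(ii) The function
\begin{equation}\label{zeta}
\zeta(t):=Z_x(t,L-)=\frac2{\sigma L}\Big(\frac{\varphi(\mu\sqrt s)}{\sqrt s}-\mu\Phi(-\mu\sqrt s)\Big)
\end{equation}
is positive, and $\zeta'(t)=\varphi(\mu\sqrt s)/(\sigma Ls^{3/2})>0$.
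\end{Lemma}
\begin{proof}
Differentiation of \eqref{Z} gives
\[
\sigma xZ_x=\frac2{\sqrt s}\varphi\Big(\frac{\mu s-a}{\sqrt s}\Big)-2\mu e^{2\mu a}\Phi\Big(\frac{-\mu s-a}{\sqrt s}\Big).
\]
The last term is at most $2|\mu|Z$ in absolute value. This gives the bound in (i) and the formulas in (ii). Positivity follows from $\sigma L\zeta=2s^{-1}\E[(\mu s+W_s)^-]$. Differentiating under the integral instead, we obtain
\[
\sigma x\psi(t,x)=\frac{\int_0^s\big(\frac au-\frac1a-\mu\big)n(a,u)\,du}{\int_0^sn(a,u)\,du}.
\]
This is a weighted average over $(0,s)$ of a strictly decreasing function of $u$, so its derivative in $s$ is strictly negative.
\end{proof}
The last step is the likelihood ratio property of $n$, which is used in \cite[Lemma A.1]{WL} to prove log-concavity in space.

\subsection{The Free-boundary Problem}\label{sF}
Define
\begin{equation}\label{V}
V(t,x)=\sup_{0\leq\tau\leq s}\E[\wh G_\tau],\qquad \cC=\{V>G\},\qquad \cD=\{V=G\},
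\end{equation}
and let $\tau_\cD$ be the first time $u\geq0$ with $(t+u,X_u)\in\cD$. As in \cite{WL}, the terminal value $Z(T,x)=I\{x\geq L\}$ allows exercise at maturity when $X_T\geq L$, and optimality always refers to \eqref{V}. The supremum $V(0,x)$ agrees with \eqref{original}: the process $\wh G$ is bounded and almost surely continuous, so any $\tau$ can be approximated by $\tau\wedge(T-1/n)$.

\begin{Lemma}\label{basic}
The function $V$ is continuous except at $(T,L)$, non-increasing in $t$, and positive for $t<T$. The process $\wh V$ is a bounded continuous supermartingale, and it is a martingale up to $\tau_\cD$, which is optimal. In $\cC$, $V$ is smooth and $\cL V=0$.
\end{Lemma}
\begin{proof}
By Brownian scaling,
\[
V(t,x)=\sup_{0\leq\tau\leq1}\E\big[e^{-rs\tau}G\big(t+s\tau,xe^{\sigma(\mu s\tau+\sqrt sW_\tau)}\big)\big].
\]
If $(t,x)\neq(T,L)$, the compact space-time path in this formula almost surely avoids $(T,L)$. Hence, as $(t_n,x_n)\to(t,x)$, the reward processes converge almost surely, uniformly on $[0,1]$. Bounded convergence gives continuity of $V$. Monotonicity in $t$ is inherited from $G$, and the choice $\tau=s/2$ in \eqref{V} gives positivity. The remaining assertions are the standard consequences of continuity; see \cite[Sections 2 and 7.1]{PS}.
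\end{proof}

It is convenient to remove the kink at $K$ by setting
\[
\Gamma(t,x)=(K-x)Z(t,x),\qquad f=-\cL\Gamma=rKZ+\sigma^2x^2Z_x\quad(x\neq L,\ t<T).
\]
Then $\Gamma=G$ for $x\leq K$, $f=rK$ for $x>L$, and $0<f(t,x)\leq C/\sqrt{T-t}$. By \eqref{cov}, the compensator of $\Gamma$ is
\begin{equation}\label{AGamma}
dA^\Gamma_u=\wh f_u\,du+\tfrac12e^{-ru}(K-L)\zeta(t+u)\,dl^L_u .
\end{equation}
Indeed, its variation is integrable because $\int_0^su^{-1/2}(s-u)^{-1/2}du<\infty$, and $|\wh\Gamma|\leq K+\max X$. So the local martingale $\wh\Gamma+A^\Gamma$ on $[0,s)$ extends to a martingale on $[0,s]$. Whatever the position of $L$, the process $A^\Gamma$ is non-decreasing while $X<K$.

We recall the following facts about the standard put; see \cite[Section 25]{PS}, and \cite[Example 5.1]{DA22} for strict monotonicity. The function $V^A$ is continuous, and $V^A(t,\cdot)$ is $C^1$ and non-increasing for $t<T$. Its stopping set before $T$ is $\{x\leq B(t)\}$, where $B$ is continuous and strictly increasing with $B(T-)=K$. With $\gamma=2r/\sigma^2$, we have $B(0)\downarrow B_\infty=\gamma K/(1+\gamma)$ as $T\to\infty$. Finally,
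\begin{equation}\label{put}
d\wh V^A_u=-rKe^{-ru}I\{X_u<B(t+u)\}\,du+e^{-ru}\sigma X_uV^A_x(t+u,X_u)\,dW_u .
\end{equation}

\begin{Lemma}\label{ratio}
Let $R=V/Z$ for $t<T$, and $R(T,x)=g(x)$. Then $g\leq R\leq V^A$. In particular, $R$ is bounded and continuous on $[0,T]\times(0,\infty)$, and $\{x\leq B(t)\}\subset\cD$.
\end{Lemma}
\begin{proof}
The non-negative supermartingales $Z(t+u,X_u)$ and $\wh V^A_u$ have non-increasing covariation, because $Z_xV^A_x\leq0$. Their product is therefore a bounded supermartingale. It dominates $\wh G$, so $G\leq V\leq ZV^A$.
\end{proof}

\subsection{The Continuation and Stopping Sets}\label{sC}
The following table collects the notation used from here on.
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation}&\textbf{Description}\\
\midrule
$R$& The ratio $V/Z$\\
$V^L$, $\beta$& Value and boundary $L\vee B$ of the put with payoff capped at $K-L$\\
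$J(t)$& The quantity $1+V^L_x(t,L+)$, given by \eqref{J}\\
$\kappa(t)$& The function $(K-L)\zeta(t)-J(t)$ if $L<K$, and $0$ if $L\geq K$\\
$t_b$, $t_*$& For $L<K$, the first times at which $\kappa\geq0$ and $B\geq L$\\
\bottomrule
\end{tabular}
\end{center}

\begin{Proposition}\label{monspace}
For each $t$, the map $x\mapsto R(t,x)$ is non-increasing.
\end{Proposition}
\begin{proof}
We may assume $t<T$. Let $x_1<x_2$.

(i) Suppose $x_1\geq L$, so that $R=V$ at both points. Start from $(t,x_2)$ and let $\rho$ be the hitting time of $x_1$. Then $V(t,x_2)=\E[\wh V_{\rho\wedge\tau_\cD}]$. On $\{\rho\leq\tau_\cD\}$ the integrand is at most $V(t+\rho,x_1)\leq V(t,x_1)$. On the complement it is at most $g(x_1)=G(t,x_1)\leq V(t,x_1)$. Hence $V(t,\cdot)$ is non-increasing on $[L,\infty)$.

(ii) Suppose $x_1<L$. Run \emph{independent} copies $X^1,X^2$ of $X$ from $x_1,x_2$, and set
\[
S^i_u=e^{-ru}V(t+u,X^i_u),\qquad Z^i_u=Z(t+u,X^i_u),\qquad D_u=S^1_uZ^2_u-S^2_uZ^1_u .
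\]
Let $\tau\leq s$ be the entry time of $X^2$ into $\cD$, and let $\rho$ be the hitting time of $L$ by $X^1$. Let $\eta$ be the minimum of $\tau$, $\rho$ and the first meeting time of $X^1$ and $X^2$.

In the joint filtration, $S^1Z^2$ is a supermartingale, being a product of independent non-negative supermartingales. Likewise, $S^2_{u\wedge\tau}Z^1_{u\wedge\rho}$ is a product of independent bounded martingales and so is a martingale. Therefore $D_0\geq\E[D_\eta]$.

At time $\eta$ we have $X^1_\eta\leq X^2_\eta$. If the two are equal, then $D_\eta=0$. If $\eta=\tau$, then
\[
D_\eta\geq e^{-r\eta}Z^1_\eta Z^2_\eta\big(g(X^1_\eta)-g(X^2_\eta)\big)\geq0 .
\]
If $\eta=\rho<\tau$, then $Z^1_\eta=Z^2_\eta=1$, and $D_\eta\geq0$ by (i). Thus $D_0\geq0$, which says that $R(t,x_1)\geq R(t,x_2)$.
\end{proof}

\begin{Proposition}\label{montime}
For each $x$, the map $t\mapsto R(t,x)$ is non-increasing.
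\end{Proposition}
\begin{proof}
From $\cL V=0$ and $(\cL+r)Z=0$ we get
\begin{equation}\label{Req}
\cL R+\sigma^2x^2\psi R_x=0\qquad\text{in }\cC\cap\{x<L\}.
\end{equation}
Fix $h\in(0,T)$ and put $F(t,x)=R(t+h,x)Z(t,x)$ on $[0,T-h]\times(0,\infty)$. This function is bounded and continuous. We must show that the relatively open set $O=\{F>V\}$ is empty.

For $x\geq L$ we have $F(t,x)=V(t+h,x)\leq V(t,x)$. If $R(t+h,x)=g(x)$, in particular if $t=T-h$, then $F(t,x)=G(t,x)\leq V(t,x)$. So every point of $O$ satisfies $x<L$ and $(t+h,x)\in\cC$. Hence $F$ is smooth in $O$, and by \eqref{Req},
\[
\cL F(t,x)=\sigma^2x^2Z(t,x)\big(\psi(t,x)-\psi(t+h,x)\big)R_x(t+h,x)\geq0 .
\]
The sign follows from Lemma \ref{lemZ} and Proposition \ref{monspace}. If $(t,x)\in O$ and $\eta\leq T-h-t$ is the exit time from $O$, then localisation and It\^o's formula give
\[
F(t,x)\leq\E[\wh F_\eta]\leq\E[\wh V_\eta]\leq V(t,x),
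\]
a contradiction.
\end{proof}

\begin{Proposition}\label{boundary}
There is a continuous non-decreasing function $b$ on $[0,T)$, with $B\leq b<K$, such that $\cC=\{(t,x):t<T,\ x>b(t)\}$.
\end{Proposition}
\begin{proof}
Let $(t,x_0)\in\cD$ with $t<T$. Since $V>0$, we have $x_0<K$. By Proposition \ref{montime}, $[t,T]\times\{x_0\}\subset\cD$. So, started from $x<x_0$, the process stays in $(0,x_0]$ until $\tau_\cD$, and
\[
V(t,x)=\E[\wh\Gamma_{\tau_\cD}]=G(t,x)-\E[A^\Gamma_{\tau_\cD}]\leq G(t,x).
\]
Together with Lemma \ref{ratio}, this shows that the section of $\cD$ at time $t$ is $(0,b(t)]$ with $B(t)\leq b(t)<K$. The function $b$ is non-decreasing, and it is right-continuous because $\cD$ is closed.

For left-continuity we use a test function, as in \cite{DA15}. Suppose $b(t_0-)<b(t_0)$ with $0<t_0<T$. Choose a smooth $\chi\geq0$, $\chi\not\equiv0$, with compact support in $(b(t_0-),b(t_0))\setminus\{L\}$, and put $m(t)=\int(V-\Gamma)(t,x)\chi(x)\,dx\geq0$. On the support of $\chi$ we have $\cL(V-\Gamma)=f$ for $t<t_0$, and $V-\Gamma\to0$ uniformly as $t\uparrow t_0$. Moving the space derivatives onto $\chi$ gives $m'(t)\to\int f(t_0,x)\chi(x)\,dx>0$. Since $m(t_0)=0$, this forces $m<0$ just before $t_0$, which is impossible.
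\end{proof}

\subsubsection{In the Case of $L<K$.}
Recall that $t_*=\min\{t:B(t)\geq L\}<T$. Put $\beta=L\vee B$ and
\[
V^L(t,x)=\sup_{0\leq\tau\leq s}\E\big[e^{-r\tau}g(X_\tau\vee L)\big].
\]
For $m\in\mathbb R$, $u>0$, $y\geq L$ and $k=\sigma^{-1}\log(y/L)$, let
\[
\Lambda_m(u,y)=\int_k^\infty\frac z{u^{3/2}}\varphi\Big(\frac{z-mu}{\sqrt u}\Big)dz
=m\Phi\Big(\frac{mu-k}{\sqrt u}\Big)+\frac1{\sqrt u}\varphi\Big(\frac{mu-k}{\sqrt u}\Big).
\]
Part (i) of the next lemma is the put version of the exercise rule in \cite{BD}.

\begin{Lemma}\label{capped}
(i) We have $V^L=K-L$ for $x\leq L$, and $V^L=V^A$ on $[t_*,T]\times[L,\infty)$. On $[0,t_*)\times[L,\infty)$, $V^L$ is smooth and $\cL V^L=0$. For $t<T$, the stopping set of $V^L$ is $\{x\leq\beta(t)\}$.

(ii) The function $J(t)=1+V^L_x(t,L+)$ is continuous and non-increasing on $[0,T)$, smooth on $[0,t_*)$, and zero on $[t_*,T)$. It is given by
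\begin{equation}\label{J}
J(t)=\frac2{\sigma L}\Big(L\Lambda_{\mu+\sigma}(s,K)-Ke^{-rs}\Lambda_\mu(s,K)-rK\int_0^se^{-ru}\Lambda_\mu\big(u,\beta(t+u)\big)du\Big).
\end{equation}
\end{Lemma}
\begin{proof}
(i) As in Lemma \ref{basic}, $V^L$ is continuous and non-increasing in $t$. Clearly $V^L\leq V^A\wedge(K-L)$, and $V^L=K-L$ for $x\leq L$. If $t\geq t_*$ and $x\geq L$, the optimal rule for $V^A$ stops in $[L,\infty)$, so $V^L=V^A$. If $t<t_*$ and $x>L=B(t_*)$, then $V^L(t,x)\geq V^A(t_*,x)>g(x)$. Hence $\cL V^L=0$ there, with constant boundary values at $L$, and smoothness up to $L$ follows.

(ii) The difference quotients of $V^L$ at $L+$ are non-increasing in $t$, and $V^A_x(t,L)=-1$ for $t\geq t_*$. It remains to prove \eqref{J}. This formula also gives continuity, since $0\leq\Lambda_\mu(u,y)\leq|\mu|+u^{-1/2}$.

Let $x=Le^{\sigma a}$ with $a>0$, and let $\rho$ be the hitting time of $L$. By (i), \eqref{put} and $\cL(K-x)=-rK$,
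\begin{equation}\label{killed}
V^L(t,x)-(K-x)=e^{-rs}\E[(X_s-K)^+;\rho>s]-rK\int_0^se^{-ru}\PP\big(X_u>\beta(t+u),\,\rho>u\big)du .
\end{equation}
On $\{\rho>u\}$, the variable $\sigma^{-1}\log(X_u/L)$ has density
\[
\frac1{\sqrt u}\varphi\Big(\frac{z-a-\mu u}{\sqrt u}\Big)\big(1-e^{-2az/u}\big),\qquad z>0 .
\]
Divide \eqref{killed} by $a$ and let $a\downarrow0$. The left side tends to $\sigma LJ(t)$. On the right, $(1-e^{-2az/u})/a$ increases to $2z/u$. The limit passes through the time integral because $\PP(\rho>u)\leq Ca/\sqrt u$, which is the derivative bound of Lemma \ref{lemZ} with the drift reversed. Finally, $e^{\sigma z-rs}\varphi((z-\mu s)/\sqrt s)=\varphi((z-(\mu+\sigma)s)/\sqrt s)$. This gives \eqref{J}.
\end{proof}

\begin{Definition}\label{defkappa}
For $L<K$, let
\[
\kappa(t)=(K-L)\zeta(t)-J(t),\qquad t_b=\min\{t\in[0,T):\kappa(t)\geq0\}.
\]
\end{Definition}
By Lemmas \ref{lemZ} and \ref{capped}, $\kappa$ is continuous and strictly increasing, $\kappa(t_*)>0$, and $\kappa^+\leq(K-L)\zeta$. So $t_b$ is either $0$ or the unique zero of $\kappa$. Moreover, $t_b<t_*$ whenever $t_*>0$.

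\begin{Proposition}\label{plateau}
Let $V^\beta=G$ for $x\leq L$ and $V^\beta=V^L$ for $x\geq L$. Then $V^\beta\leq V$, and the compensator of $V^\beta$ is
\begin{equation}\label{Abeta}
dA^\beta_u=\wh f_u\,I\{X_u<\beta(t+u)\}\,du+\tfrac12e^{-ru}\kappa(t+u)\,dl^L_u .
\end{equation}
For $t\geq t_b$ we have $V=V^\beta$ and $b=\beta$. For $t<t_b$ we have $b(t)<L$.
\end{Proposition}
\begin{proof}
Before $t_*$, formula \eqref{Abeta} follows from \eqref{cov}, because
\begin{equation}\label{jump}
V^\beta_x(t,L-)-V^\beta_x(t,L+)=\big(-1+(K-L)\zeta(t)\big)-\big(J(t)-1\big)=\kappa(t).
\end{equation}
From $t_*$ on we have $V^\beta=V^A+\Gamma-(K-x)$, and \eqref{Abeta} follows from \eqref{AGamma} and \eqref{put}.

Let $\tau_\beta=\inf\{u:X_u\leq\beta(t+u)\}\wedge s$. Then $A^\beta_{\tau_\beta}=0$, so $V^\beta(t,x)=\E[\wh G_{\tau_\beta}]\leq V(t,x)$. If $t\geq t_b$, then $A^\beta$ is non-decreasing, and $\wh V^\beta$ is a supermartingale dominating $\wh G$. Hence $V=V^\beta$, and $b=\beta$ by Lemma \ref{capped}.

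Now let $t<t_b$. Then $b(t)\leq b(t_b)=L$. If $b(t)=L$, monotonicity gives $b=\beta$ on $[t,T)$, and hence $V=V^\beta$ from time $t$ on. Since $\wh V$ is a supermartingale, $A^\beta$ started from $(t,L)$ must then be non-decreasing. But on $[0,t_b-t)$ the singular part of \eqref{Abeta} is a non-zero negative measure. Therefore $b(t)<L$.
\end{proof}

\begin{Cor}\label{critical}
Let $L_c=\max\{K/2,B_\infty\}$. If $L\leq L_c$, then $b=L\vee B$ for every $T$. If $L_c<L<K$, there is $s_b\in(0,\infty)$, independent of $T$, such that $b(t)<L$ exactly when $T-t>s_b$.
\end{Cor}
\begin{proof}
If $L\leq B_\infty$, then $t_*=t_b=0$. Let $L>B_\infty$. As a function of $s$, $\kappa$ does not depend on $T$, is strictly decreasing, and is positive for small $s$. As $s\to\infty$, we have $L\zeta\to(1-\gamma)^+$, $\Lambda_{\mu+\sigma}(s,K)\to\mu+\sigma$, and $\beta(t+u)\to L$ for each $u$. Also,
\[
\int_0^\infty e^{-ru}\Lambda_\mu(u,L)\,du=\int_0^\infty\!\!\int_0^\infty e^{-ru}n(z,u)\,du\,dz=\int_0^\infty e^{-\sigma z}dz=\frac1\sigma .
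\]
Thus $J\to1-\gamma(K-L)/L$ and $\kappa\to(1\vee\gamma)(K-L)/L-1$. This limit is negative exactly when $L>L_c$.
\end{proof}

\subsubsection{In the Case of $L\geq K$.}
Here $b<L$ on $[0,T)$ by Proposition \ref{boundary}, and we set
\begin{equation}\label{convention}
t_b=T,\qquad\kappa\equiv0 .
\end{equation}
For $L<K$ the boundary agrees with $B$ near maturity, so $K-b(t)\sim\sigma K\sqrt{s\log(1/s)}$ by \cite{BBRS}. For $L\geq K$ two other rates occur.

\begin{Proposition}\label{maturity}
(i) If $L=K$, then $K-b(t)\sim a_0\sigma K\sqrt{T-t}$ as $t\uparrow T$, where $a_0\approx0.47$ is the unique positive root of $(1+a^2)\Phi(a)+a\varphi(a)=1$.

(ii) If $L>K$, then $K-b(t)\sim\dfrac{\sigma^2K}{2\log(L/K)}(T-t)$ as $t\uparrow T$.
\end{Proposition}
\begin{proof}
See Appendix \ref{appM}.
\end{proof}

\subsection{The Optimal Stopping Rule}\label{sR}
We return to arbitrary $L>0$. The last ingredient is the compensator of $V$. Following \cite{Jac}, we identify it by Tanaka's formula, which requires no prior knowledge of smooth fit.

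\begin{Lemma}\label{comp}
The compensator of $V$ is
\begin{equation}\label{A}
dA_u=\wh f_u\,I\{X_u<b(t+u)\}\,du+\tfrac12e^{-ru}\kappa^+(t+u)\,dl^L_u .
\end{equation}
\end{Lemma}
\begin{proof}
By the Doob--Meyer theorem, $A$ exists and is non-decreasing. For $t+u\geq t_b$ the claim is Proposition \ref{plateau}, so consider $t+u<t_b$, where $b(t+u)<L$. Since $\cL V=0$ in the open set $\cC$, the measure $dA$ is carried by $\{u:X_u\leq b(t+u)\}$. This is the zero set of the non-negative continuous semimartingale $N=\wh V-\wh\Gamma$, whose finite variation part is $A^\Gamma-A$.

Tanaka's formula for $N=N^+$ shows that $\int I\{N=0\}\,dN$ is half the local time of $N$ at zero. Its martingale part therefore vanishes, and $I\{N=0\}(dA^\Gamma-dA)\geq0$. Because $b<L$, we obtain
\[
0\leq dA_u\leq I\{N_u=0\}\,dA^\Gamma_u=\wh f_u\,I\{X_u\leq b(t+u)\}\,du .
\]
The set $\{u:X_u=b(t+u)\}$ is almost surely Lebesgue null, so $dA$ does not charge it. On each component of the open set $\{u:X_u<b(t+u)\}$, $N$ vanishes identically. Its quadratic variation, and hence its martingale part, is constant there, so $dA=dA^\Gamma$ on that set.
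\end{proof}

For a continuous function $c:[0,T)\to(0,K]$, define
\begin{align}
U^c(t,x)={}&e^{-rs}\,\E\big[(K-X_s)^+I\{X_s\geq L\}\big]+\int_0^se^{-ru}\int_0^{c(t+u)}f(t+u,y)\,p_u(x,y)\,dy\,du\nonumber\\
&+\frac{\sigma^2L^2}2\int_0^se^{-ru}\kappa^+(t+u)\,p_u(x,L)\,du .\label{U}
\end{align}
The first and third terms do not involve $c$, and both vanish when $L\geq K$.

\begin{Theorem}\label{main}
Let $r,\sigma,K,L,T>0$. If $L<K$, let $\kappa$ and $t_b$ be given by \eqref{zeta}, \eqref{J} and Definition \ref{defkappa}. If $L\geq K$, let them be given by \eqref{convention}.

(i) The time $\inf\{u:X_u\leq b(t+u)\}\wedge(T-t)$ is optimal in \eqref{V}. The boundary $b$ is continuous and non-decreasing, with $B\leq b<K$ and $b(T-)=K$. On $[0,t_b)$ it is strictly increasing and smaller than $L$. If $L<K$, then $b=L\vee B$ on $[t_b,T)$.

(ii) For every $t<T$, the function $V(t,\cdot)$ is $C^1$ on $(0,L]$ and on $[L,\infty)$, and
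\[
V_x(t,L-)-V_x(t,L+)=\kappa^+(t).
\]
Thus smooth fit fails at time $t$ if and only if $b(t)=L$ and $\kappa(t)>0$.

(iii) The value function has the early exercise premium representation $V=U^b$.

(iv) The boundary $b$ is the only continuous function $c:[0,T)\to(0,K]$ that satisfies
\begin{equation}\label{IE}
G(t,c(t))=U^c(t,c(t)),\qquad0\leq t<T .
\end{equation}
\end{Theorem}

\begin{proof}[Proof of (ii) and (iii)]
By Lemma \ref{comp}, $V(t,x)=\E[\wh G_s+A_s]=U^b(t,x)$, which is (iii). For $t\geq t_b$, part (ii) follows from $V=V^\beta$, Lemma \ref{capped} and \eqref{jump}. For $t<t_b$, choose $0<h<t_b-t$. Lemma \ref{comp} gives
\[
V(t,x)=e^{-rh}\int_0^\infty V(t+h,y)p_h(x,y)\,dy+\int_0^he^{-ru}\int_0^{b(t+u)}f(t+u,y)p_u(x,y)\,dy\,du .
\]
Here $V$ and $f$ are bounded, and $\int|\partial_xp_u(x,y)|\,dy\leq C/(x\sqrt u)$. Hence $V(t,\cdot)$ is $C^1$ on $(0,\infty)$, in agreement with $\kappa^+(t)=0$.
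\end{proof}

\begin{proof}[Proof of (i)]
By Lemma \ref{basic} and Propositions \ref{boundary} and \ref{plateau}, only strict monotonicity remains. Suppose $b\equiv x_0<K\wedge L$ on $(t_1,t_2)$. Then $V$, and hence $R$, is smooth on $(t_1,t_2)\times[x_0,L)$. At $x=x_0$ we have $R=K-x_0$, and $R_x=-1$ by (ii). So $R_t=R_{tt}=R_{tx}=0$ there. Differentiating \eqref{Req} in $t$ and letting $x\downarrow x_0$, we find
\[
R_{txx}(t,x_0+)=2\psi_t(t,x_0)>0 .
\]
Thus $R_t>0$ just above $x_0$, contrary to Proposition \ref{montime}.
\end{proof}

\begin{proof}[Proof of (iv)]
By (iii), $b$ solves \eqref{IE}. Let $c$ be any continuous solution with values in $(0,K]$. We adapt the argument of \cite{Pes2}. The local time terms cancel in $\Delta=V-U^c$, leaving
\begin{equation}\label{Delta}
\Delta(t,x)=\E[A^\Delta_s],\qquad dA^\Delta_u=\wh f_u\big(I\{X_u<b(t+u)\}-I\{X_u<c(t+u)\}\big)du .
\end{equation}
We have $f(t,x)\leq C/\sqrt{T-t}$, and $(u,x)\mapsto p_u(x,\cdot)$ is continuous in $L^1$ for $u>0$. Hence $\Delta$ is continuous and $|\Delta|\leq C\sqrt{T-t}$. By the Markov property, $A^\Delta$ is the compensator of $\Delta$.

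(a) \emph{$\Delta\geq0$ everywhere.} On the graph of $c$, \eqref{IE} gives $\Delta=V-G\geq0$. Let $\eta=\inf\{u:X_u=c(t+u)\}\wedge s$. If $x>c(t)$, then $A^\Delta_\eta\geq0$, and so $\Delta(t,x)=\E[\wh\Delta_\eta+A^\Delta_\eta]\geq0$.

If $x<c(t)$, then $X<K$ before $\eta$, and $\wh U^c_\eta=\wh G_\eta=\wh\Gamma_\eta$. The compensators $A-A^\Delta$ of $U^c$ and $A^\Gamma$ of $\Gamma$ have the same absolutely continuous part up to $\eta$. Therefore
\[
U^c(t,x)-G(t,x)=\tfrac12\E\int_0^\eta e^{-ru}\big(\kappa^+-(K-L)\zeta\big)(t+u)\,dl^L_u\leq0 .
\]
Indeed, the integrand is non-positive if $L<K$, while $l^L_\eta=0$ if $L\geq K$. Thus $U^c\leq G\leq V$ at $(t,x)$.

(b) \emph{$c\geq b$.} Suppose $c(t)<b(t)$ and take $x=c(t)$, so that $\Delta(t,x)=0$. With $\eta=\inf\{u:X_u=b(t+u)\}\wedge s$, step (a) gives
\[
0=\E[\wh\Delta_\eta+A^\Delta_\eta]\geq\E\int_0^\eta\wh f_u\,I\{X_u\geq c(t+u)\}\,du .
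\]
As $b$ and $c$ are continuous, $X$ spends positive time strictly between them before $\eta$ with positive probability. Since $f>0$, the right side is positive, a contradiction.

(c) By (a) and (b),
\[
0\leq\Delta(0,x)=-\E\int_0^T\wh f_u\,I\{b(u)\leq X_u<c(u)\}\,du .
\]
Since $f$ and $p_u$ are positive, $c=b$ almost everywhere, and hence everywhere by continuity.
\end{proof}

The representation also determines how the boundary arrives at $L$.

\begin{Proposition}\label{corner}
If $L<K$ and $t_b>0$, then $b$ has a corner at $t_b$. Its right derivative there is zero, while
\[
\lim_{t\uparrow t_b}\frac{L-b(t)}{t_b-t}=\frac{\sigma^2L^2\kappa'(t_b)}{2\big(rK+\sigma^2L^2\zeta(t_b)\big)}\in(0,\infty).
\]
\end{Proposition}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\begin{rem}\label{fails}
Theorem \ref{main} covers new cases even when $L<K$ and $r<\sigma^2/2$. Let $x^*$ maximise $G(0,\cdot)$ and put $\ell=\log(L/x)$. At $t=0$, Assumption 2.27 of \cite{WL} requires
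\[
\frac{rK}\sigma\ell-\sigma x+\frac{x\ell^2}{\sigma T}-\mu x\ell\leq0\qquad\text{for all }x\in[x^*,L].
\]
Take $r=0.05$, $\sigma=0.4$, $K=7$ and $L=5$, the values used in \cite{WL} with $T=10$, and let $T\to\infty$. Then $B(0)\to35/13<L$. Also $Z(0,x)\to(x/L)^{3/8}$ uniformly on $(0,L]$, so $x^*\to21/11<2$. At $x=2$ the left side exceeds $1.025\log2.5-0.8>0.13$. The assumption therefore fails for all sufficiently large $T$.
\end{rem}

\appendix
\section{Auxiliary Results}

\subsection{Proofs for Section \ref{sC}}\label{appM}
\begin{proof}[Proof of Proposition \ref{maturity} (i)]
For small $\epsilon>0$, set
\[
V_\epsilon(v,\xi)=\frac{V(T-\epsilon v,Ke^{\sigma\sqrt\epsilon\,\xi})}{\sigma K\sqrt\epsilon},
\]
and define $G_\epsilon$ from $G$ in the same way. By scaling,
\[
V_\epsilon(v,\xi)=\sup_{\tau\leq v}\E\big[e^{-r\epsilon\tau}G_\epsilon(v-\tau,\xi+\sqrt\epsilon\mu\tau+W_\tau)\big].
\]
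The rescaled $Z$ is $\PP(\max_{u\leq v}(\xi+\sqrt\epsilon\mu u+W_u)\geq0)$, which differs from its driftless version by at most $C\sqrt{\epsilon v}$. Hence $0\leq G_\epsilon\leq|\xi|$, and $G_\epsilon$ converges locally uniformly to the continuous function
\[
G_0(v,\xi)=2\xi^-\Phi(\xi/\sqrt v),\qquad G_0(0,\cdot)=0 .
\]
By dominated convergence, $V_\epsilon$ converges pointwise and locally boundedly to $V_0(v,\xi)=\sup_{\tau\leq v}\E[G_0(v-\tau,\xi+W_\tau)]$.

The limit problem is self-similar, like those in \cite{She}. Let $Q(v,\xi)=\E[(\xi+W_v)^-]$, so that $Q(v-u,\xi+W_u)$ is a martingale. At $\xi=-a\sqrt v$ with $a>0$,
\[
\frac{G_0}Q=\frac{2a\Phi(-a)}{\varphi(a)+a\Phi(a)} .
\]
The derivative in $a$ has the sign of $1-(1+a^2)\Phi(a)-a\varphi(a)$, which decreases strictly from $1/2$ to $-\infty$. So the ratio attains its maximum $M$ only at $a_0$, and $V_0\leq MQ$.

For $\xi\geq-a_0\sqrt v$, this bound is attained by stopping on the curve $\xi=-a_0\sqrt v$ or, failing that, at $v=0$, where then $\xi\geq0$ and $G_0=Q=0$. Thus $V_0>G_0$ above the curve and $V_0=G_0$ on it. For $\xi<0$ we have
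\begin{equation}\label{super}
\big(-\partial_v+\tfrac12\partial_{\xi\xi}\big)G_0=-2v^{-1/2}\varphi(\xi/\sqrt v)<0 .
\end{equation}
From below the curve it is optimal to stop no later than on reaching it, so \eqref{super} gives $V_0=G_0$ there.

Let $\xi_\epsilon=\log(b(T-\epsilon)/K)/(\sigma\sqrt\epsilon)$. If $\xi>-a_0$, then $V_\epsilon(1,\xi)>G_\epsilon(1,\xi)$ for small $\epsilon$. Hence $\limsup\xi_\epsilon\leq-a_0$. Suppose that $\xi_\epsilon\leq\xi'<-a_0$ along a sequence $\epsilon\to0$. Since $b$ is monotone, the non-empty open set $\{v>1,\ \xi'<\xi<-a_0\sqrt v\}$ lies in the rescaled continuation sets. On it,
\[
\big(-\partial_v+\tfrac12\partial_{\xi\xi}+\sqrt\epsilon\mu\partial_\xi-r\epsilon\big)V_\epsilon=0,\qquad V_\epsilon\to G_0 .
\]
Passing to the limit in distributions contradicts \eqref{super}. Therefore $\xi_\epsilon\to-a_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{maturity} (ii)]
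Put $\lambda=\sigma^{-1}\log(L/K)$ and $\xi_1=1/(2\lambda)$, and write $x=Ke^{-\sigma y}$. We must show that $\log(K/b(t))/(\sigma s)\to\xi_1$. For $y\geq0$ and $a=\lambda+y$, the substitution $u=s/(1+w)$ in \eqref{Z} gives
\begin{equation}\label{Theta}
Z=\frac1{\sqrt s}\varphi\Big(\frac{a-\mu s}{\sqrt s}\Big)\Theta(s,a),\qquad
\Theta(s,a)=a\int_0^\infty\exp\Big(-\frac{a^2w}{2s}+\frac{\mu^2sw}{2(1+w)}\Big)\frac{dw}{\sqrt{1+w}} .
\end{equation}
The function $\Theta$ is increasing in $s$. From $1-w/2\leq(1+w)^{-1/2}\leq1$ we get $\Theta=(2s/a)(1+O(s))$ as $s\to0$, uniformly in $a\geq\lambda$.

(a) \emph{Lower bound for $b$.} Let $Q(t,x)=e^{-rs}s^{-1/2}\varphi((\lambda-y+\mu s)/\sqrt s)$ for all $x>0$. This is a constant multiple of $e^{-rs}p_s(x,K^2/L)$, so $\wh Q$ is a positive martingale on $[0,s)$. The ratio $G/Q$ vanishes for $y\leq0$, and for $y>0$,
\[
\frac GQ=K(1-e^{-\sigma y})\,e^{rs+2\lambda\mu}\,e^{-2\lambda y/s}\,\Theta(s,\lambda+y).
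\]
Let $y_s$ maximise this expression in $y$, with maximum $M_s$. The expression is increasing in $s$, so $G\leq M_sQ$ at all times in $[t,T)$. Since $G(T,\cdot)=0$, optional sampling and Fatou's lemma give $V(t,\cdot)\leq M_sQ(t,\cdot)$. Hence $V=G$ at $y=y_s$, that is, $b(t)\geq Ke^{-\sigma y_s}$.

With $y=s\xi$, the function $s^{-2}G/Q$ is bounded by $C\xi e^{-2\lambda\xi}$ and converges locally uniformly to a positive multiple of $\xi e^{-2\lambda\xi}$. The latter has the unique maximiser $\xi_1$, so $y_s/s\to\xi_1$.

(b) \emph{Upper bound for $b$.} Fix $0<\xi_0<\xi_1$. Start from $x=Ke^{-\sigma s\xi_0}$ and stop at $\rho\wedge s$, where $\rho$ is the hitting time of $Ke^{-\sigma s\xi_1}$. By \eqref{Theta}, for each fixed $v>0$,
\[
\frac{G(t+s^2v,Ke^{-\sigma s\xi_1})}{G(t,x)}\longrightarrow\frac{\xi_1}{\xi_0}e^{-\lambda(\xi_1-\xi_0)-\lambda^2v/2}\qquad(s\to0).
\]
The density of $\rho/s^2$ converges pointwise to that of the passage time $\rho_0$ of a standard Brownian motion to the level $\xi_1-\xi_0$. Since $\E[e^{-\lambda^2\rho_0/2}]=e^{-\lambda(\xi_1-\xi_0)}$, Fatou's lemma yields
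\[
\liminf_{s\to0}\frac{V(t,x)}{G(t,x)}\geq\frac{\xi_1e^{-2\lambda\xi_1}}{\xi_0e^{-2\lambda\xi_0}}>1 .
\]
So $b(t)<Ke^{-\sigma s\xi_0}$ for small $s$. Letting $\xi_0\uparrow\xi_1$ completes the proof.
\end{proof}

\subsection{Proofs for Section \ref{sR}}\label{appC}
\begin{proof}[Proof of Proposition \ref{corner}]
Since $0<t_b<t_*$, we have $b=L$ on $[t_b,t_*]$. The function $\kappa$ is smooth near $t_b$, with $\kappa(t_b)=0$ and $\kappa'(t_b)\geq(K-L)\zeta'(t_b)>0$. Subtracting \eqref{Abeta} from \eqref{A} gives, for $t<t_b$,
\begin{equation}\label{diff}
(V-V^\beta)(t,x)=\int_0^{t_b-t}e^{-ru}\Big(\frac{\sigma^2L^2}2|\kappa(t+u)|\,p_u(x,L)-\int_{b(t+u)}^Lf(t+u,y)p_u(x,y)\,dy\Big)du .
\end{equation}
The left side is non-negative, and it vanishes at $x=b(t)$.

First take $x=L$ and $t=t_b-2\epsilon$. The first term contributes $O(\epsilon^{3/2})$. Restricting the second to $u\in[\epsilon/2,\epsilon]$ and $y\geq L-\sqrt\epsilon$ shows that its absolute value is at least $C^{-1}\sqrt\epsilon\,\min\{L-b(t_b-\epsilon),\sqrt\epsilon\}$. Hence $L-b(t_b-\epsilon)=O(\epsilon)$.

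The functions $\delta_\epsilon(w)=(L-b(t_b-\epsilon w))/\epsilon$ on $[0,2]$ are therefore non-decreasing and uniformly bounded. By Helly's theorem, every sequence $\epsilon\to0$ has a subsequence along which they converge pointwise to a non-decreasing function $\delta$.

Fix $v\in(0,2]$. In \eqref{diff}, put $t=t_b-\epsilon v$, $x=b(t)$ and $u=\epsilon(v-w)$. Both $x$ and $y$ are $L+O(\epsilon)$, so $\sqrt u\,p_u(x,y)\to1/(\sigma L\sqrt{2\pi})$ boundedly for $w<v$. Dividing by $\epsilon^{3/2}$ and passing to the limit, we obtain
\[
\int_0^v\Big(\frac{\sigma^2L^2}2\kappa'(t_b)\,w-f(t_b,L-)\,\delta(w)\Big)\frac{dw}{\sqrt{v-w}}=0,\qquad0<v\leq2 .
\]
Convolving once more with $v^{-1/2}$ shows that the bracket has zero integral over every interval $(0,v)$. So it vanishes almost everywhere, and then everywhere on $(0,2)$ because $\delta$ is monotone. As $f(t_b,L-)=rK+\sigma^2L^2\zeta(t_b)$, the value $\delta(1)$ is the stated constant, whichever subsequence was chosen.
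\end{proof}

\begin{thebibliography}{99}
\bibitem{BBRS} G. Barles, J. Burdeau, M. Romano and N. Samsoen. Critical stock price near expiration. \emph{Math. Finance} 5 (1995), 77--95.
\bibitem{BD} M. Broadie and J. Detemple. American capped call options on dividend-paying assets. \emph{Rev. Financ. Stud.} 8 (1995), 161--191.
\bibitem{DA15} T. De Angelis. A note on the continuity of free-boundaries in finite-horizon optimal stopping problems for one-dimensional diffusions. \emph{SIAM J. Control Optim.} 53 (2015), 167--184.
\bibitem{DA22} T. De Angelis. Stopping spikes, continuation bays and other features of optimal stopping with finite-time horizon. \emph{Electron. J. Probab.} 27 (2022); arXiv:2009.01276.
\bibitem{DK} J. Detemple and Y. Kitapbayev. American options with discontinuous two-level caps. \emph{SIAM J. Financial Math.} 9 (2018), 219--250.
\bibitem{Fri} A. Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.
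\bibitem{GLW} P. V. Gapeev, L. Li and Z. Wu. Perpetual American cancellable standard options in models with last passage times. \emph{Algorithms} 14 (2021), article 3.
\bibitem{Jac} S. D. Jacka. Local times, optimal stopping and semimartingales. \emph{Ann. Probab.} 21 (1993), 329--339.
\bibitem{KM} S. Karlin and J. McGregor. Coincidence probabilities. \emph{Pacific J. Math.} 9 (1959), 1141--1164.
\bibitem{Mil} A. Milazzo. On the monotonicity of the stopping boundary for time-inhomogeneous optimal stopping problems. arXiv:2301.05458.
\bibitem{PSt} Z. Palmowski and P. St\c{e}pniak. Last passage American cancellable option in L\'evy models. arXiv:2212.01119.
\bibitem{Pes1} G. Peskir. A change-of-variable formula with local time on curves. \emph{J. Theoret. Probab.} 18 (2005), 499--535.
\bibitem{Pes2} G. Peskir. On the American option problem. \emph{Math. Finance} 15 (2005), 169--181.
\bibitem{PS} G. Peskir and A. Shiryaev. \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, 2006.
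\bibitem{She} L. A. Shepp. Explicit solutions to some problems of optimal stopping. \emph{Ann. Math. Statist.} 40 (1969), 993--1010.
\bibitem{WL} Z. Wu and L. Li. American options with last exit times: a free-boundary approach. arXiv:2211.13918, version of October 2026.
\end{thebibliography}

\end{document}
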